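# Random Combination Policies in Social Learning: Localization and the Price of Not Optimizing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error exponent of social learning is set by the Perron vector of the combination policy. With an optimal policy, $K$ identical agents obtain $K$ times the exponent of one agent on every connected network. We ask what a typical policy obtains. When the agents lie on a line with communication range $r\gg\log K$ and the policy is drawn uniformly at random, there is a transition at $r\asymp K^{1/3}$. Above it, almost every policy is asymptotically optimal. Below it, the Perron vector localizes, and the network performs like about $2r^3$ agents. We find the exact saturation constant and the limit law in the critical window. On every network whose effective resistances are $o(1/\log K)$, we also determine the expected loss to leading order.**

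***Index Terms*—social learning, combination policy, error exponent, effective resistance, localization.**

## I. Introduction

In social learning (SL), networked agents identify an unknown hypothesis by alternating Bayesian updates with the pooling of their neighbors' beliefs. Under geometric pooling, the probability of error decays exponentially, at a rate that depends on the combination policy through its Perron vector [2].

Hu, Kayaalp, and Sayed [1] place this *error exponent* between the exponent of the weakest informative agent and the sum of the individual exponents, and give a proportionality condition for reaching the upper end. The adaptive counterpart appears in [3]. For $K$ identical agents, the two ends differ by a factor of $K$. Other recent works compensate for a known Perron vector [4] or compute the sub-exponential cost of decentralization [5], [6]. All of them treat the policy as given or designed.

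The simulations in [1] compare optimized policies with *randomly drawn* ones on ten agents. This baseline is of interest in itself, since it describes agents who choose their weights independently. Where between the two bounds does a random policy fall in a large network? Does optimization gain a few percent, or an unbounded factor?

We show that the answer depends on the geometry of the network, although the optimal exponent does not. On a line of range $r\gg\log K$, a uniformly random policy has a cooperation gain of order $\min\{K,r^3\}$, and Theorem 1 describes all three regimes. On general networks of small effective resistance, Theorem 2 gives the expected loss with its exact constant.

The closest earlier results concern random Markov chains. Stationary vectors on the complete graph are studied in [7]. Sabot [8] bounds moments of the invariant density of Dirichlet environments on $\mathbb Z^d$, $d\ge3$, and our Lemma 1 adapts his argument. Localization is classical for range one [9], [10], and the corresponding slowdown is known on strips of fixed width [11]. These works do not give the dependence on the range or locate a transition. The leading eigenvector of a *symmetric* band adjacency matrix has a different transition, at bandwidth $K^{3/5}$ [12]. Our main tools are time reversal [13] and an identity that we attribute, from memory, to Perrel and Sabot [14] and prove in the form needed here.

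*Notation:* Limits are taken as $K\to\infty$, and $C$ denotes absolute constants. An event is *overwhelming* if its complement has probability $O(K^{-p})$ for every $p$. All $o(1)$ terms are uniform over the agents and, on overwhelming events, are bounded by deterministic null sequences. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $\Rightarrow$ for convergence in law.

## II. Problem Formulation

### A. Observation Models

We use the Gaussian setting of [1, Sec. IV] with a common likelihood model. The agents $k\in\mathcal K=\{1,\dots,K\}$ use Gaussian likelihoods $L(\cdot|\theta)$ with variance $\sigma^2$ and distinct means $m(\theta)$, where $\theta$ ranges over a finite set. The true hypothesis is $\theta_1$. The observations $\xi_{k,i}$ are independent Gaussians with mean $m(\theta_1)$ and variance $(1+\varepsilon_k)\sigma^2$, where $\varepsilon_k\ge0$ is the noise level of agent $k$.

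### B. Social Learning Rule

Starting from positive beliefs, the agents iterate
$$\mu_{k,i}(\theta)\propto\prod_\ell\big[\mu_{\ell,i-1}(\theta)L(\xi_{\ell,i}|\theta)\big]^{a_{\ell k}}.$$
The policy $A=[a_{\ell k}]$ is left-stochastic and primitive, with Perron vector $\pi$. Let $\Lambda_{k,\theta}$ be the logarithmic moment generating function of $\log[L(\xi_{k,i}|\theta_1)/L(\xi_{k,i}|\theta)]$. By [2] and [1, Lemma 1], every agent has the error exponent
$$\Phi(\pi)=\min_{\theta\ne\theta_1}\sup_{t}\Big[-\sum_k\Lambda_{k,\theta}(\pi_kt)\Big]=\frac{\Phi_0}{\sum_k(1+\varepsilon_k)\pi_k^2},\tag{1}$$
where $\Phi_0=\min_{\theta\neq\theta_1}(m(\theta_1)-m(\theta))^2/(8\sigma^2)$. The maximum $\bar\Phi=\Phi_0\sum_k(1+\varepsilon_k)^{-1}$ is attained at $\pi_k^\star\propto(1+\varepsilon_k)^{-1}$, and
$$\frac{\bar\Phi}{\Phi(\pi)}-1=\sum_k\frac{(\pi_k-\pi_k^\star)^2}{\pi_k^\star}.\tag{2}$$

### C. Random Combination Policies

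**Assumption 1.** *The graph is undirected and connected, with a self-loop at every agent. Its edges and loops carry parameters $\alpha_{k\ell}=\alpha_{\ell k}\in[1,K^b]$ for a fixed $b$, and $\alpha_{k\ell}=0$ elsewhere. The policy is drawn once, before learning, as*
$$a_{\ell k}=w_{k\ell}/\beta_k,\qquad\beta_k=\sum_\ell w_{k\ell},$$
*where the $w_{k\ell}\sim\mathrm{Gamma}(\alpha_{k\ell},1)$ are independent over ordered pairs, and $w_{k\ell}=0$ off the graph.* □

The columns of $A$ are independent Dirichlet vectors, and $A$ is independent of $\beta$. When all parameters equal $1$, $A$ is *uniformly distributed over all policies on the graph*. Larger parameters describe an imprecise implementation of $\mathbb EA$. The Perron vector of $\mathbb EA$ is $\bar\pi_k=\alpha_k/\alpha_{\rm tot}$, where $\alpha_k=\sum_\ell\alpha_{k\ell}$ and $\alpha_{\rm tot}=\sum_k\alpha_k$.

Define the energy and the effective resistance by
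$$\mathcal E_0(f)=\sum_{k<\ell}\alpha_{k\ell}(f_\ell-f_k)^2,\qquad R_{xy}=\max_{\mathcal E_0(f)\le1}(f_y-f_x)^2.$$
Note that $R_{xy}\ge1/\alpha_x$ for $x\ne y$. We write $\mathcal E_0^I$ for the sum restricted to $k,\ell\in I$.

## III. Main Results

### A. Properties of the Random Perron Vector

Let $\nu_k\propto\pi_k/\beta_k$ be the stationary distribution of the Markov chain with jump rates $w_{k\ell}$. The flow $z_{k\ell}=\nu_kw_{k\ell}$ has equal row and column sums. The reversed chain has rates $\check w_{k\ell}=z_{\ell k}/\nu_k$ and the same $\nu$ and $\beta$.

By [13, Lemma 3], a transition matrix with independent Dirichlet rows and symmetric parameters has the same law as its time reversal. Since $\beta$ is independent of $A$,
$$\check w\overset{d}{=}w.\tag{3}$$

**Lemma 1.** *For $x\neq y$, let $S=\frac12\log(\nu_y/\nu_x)$. Then $\mathbb ES=0$ and*
$$\mathbb Ee^{2tS}\le e^{6t^2R_{xy}}\quad\text{for }|t|\le1/(2R_{xy}).$$
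*In particular, $\|S\|_p\le C_p\sqrt{R_{xy}}$ when $R_{xy}\le1/4$.*

*Proof.* Let $\iota$ be the unit electrical current from $x$ to $y$. It satisfies $\sum_{k<\ell}\iota_{k\ell}(f_\ell-f_k)=f_y-f_x$ for all $f$, as well as $\sum_{k<\ell}\iota_{k\ell}^2/\alpha_{k\ell}=R_{xy}$ and $|\iota_{k\ell}|\le\alpha_{k\ell}R_{xy}$.

Put $X(w)=\sum_{k<\ell}\iota_{k\ell}\log(w_{k\ell}/w_{\ell k})$, where the sum is over edges. Taking $f=\log\nu$ gives $2S=\frac12[X(w)+X(\check w)]$. Hence $\mathbb ES=0$, and by (3) and convexity,
$$\mathbb Ee^{2tS}\le\mathbb Ee^{tX}=\prod_{k<\ell}\frac{\Gamma(\alpha_{k\ell}+t\iota_{k\ell})\Gamma(\alpha_{k\ell}-t\iota_{k\ell})}{\Gamma(\alpha_{k\ell})^2}.$$
The bound follows because $(\log\Gamma)''\le6/\alpha$ on $[\alpha/2,\infty)$ for $\alpha\ge1$. For the last claim, take $t=\pm R_{xy}^{-1/2}$. □

We next need some potential theory. Write $\nabla f_{k\ell}=f_\ell-f_k$ and $\hat f_{k\ell}=(f_k+f_\ell)/2$, and multiply arrays entrywise. For a vector $f$ and an antisymmetric array $\phi$, set
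$$\mathcal E(f)=\tfrac12\sum_{k,\ell}z_{k\ell}(\nabla f_{k\ell})^2,\qquad Z(\phi)=\sum_{k,\ell}z_{k\ell}\phi_{k\ell}.$$

Fix $x\ne y$. Let $h_k$ be the probability that the chain started at $k$ hits $y$ before $x$, and let $\check h$ be its analogue for $\check w$. The sum $\sum_\ell w_{k\ell}\nabla h_{k\ell}$ vanishes for $k\ne x,y$. Call its values at $x$ and $y$ respectively $\eta_x$ and $-\eta_y$. Since $Z(\nabla h)=0$, we have $\nu_x\eta_x=\nu_y\eta_y\triangleq c$, and for every $f$,
$$c(f_y-f_x)=\sum_{k,\ell}z_{k\ell}f_k(h_k-h_\ell)=\sum_{k,\ell}z_{k\ell}h_\ell\nabla f_{k\ell}.$$
The choices $f=h$ and $f=\check h$ show that $c=\mathcal E(h)$ and that the reversed chain has the same $c$. In particular, $c=\mathcal E(\check h)$. For any $g$ with $g_x=0$ and $g_y=1$, writing $h_\ell=\hat h_{k\ell}+\frac12\nabla h_{k\ell}$ and using Cauchy–Schwarz gives
$$c\le Z(\hat h\nabla g)+\sqrt{c\,\mathcal E(g)}.\tag{4}$$
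Finally, put $\gamma=c/\sqrt{\nu_x\nu_y}$, so that $\eta_x=\gamma e^S$ and $\eta_y=\gamma e^{-S}$.

**Lemma 2** (cf. [14])**.** *There is a smooth one-parameter group $T_t$, acting on the rates, that preserves $\gamma$ and sends $S$ to $S+t$. Conditionally on the orbit of $w$, the density of $S$ is proportional to $e^{-2\gamma\cosh S}$. With a dot denoting the derivative along the orbit,*
$$\dot\nu_k/\nu_k=H_k-\sum_\ell\nu_\ell H_\ell,\qquad H\triangleq h+\check h.\tag{5}$$
*For smooth $F(w)$ with $F$ and $\dot F$ bounded,*
$$\mathbb E\big[2\sinh(S)\,F\,1_{\gamma\ge1}\big]=\mathbb E\big[\gamma^{-1}\dot F\,1_{\gamma\ge1}\big].\tag{6}$$

*Proof.* Let $\varphi=1+(e^t-1)h$ and $(T_tw)_{k\ell}=w_{k\ell}\varphi_\ell/\varphi_k$. Substitution shows that $T_t$ replaces $h$ by $e^th/\varphi$, which gives the group property, and replaces $(\eta_x,\eta_y)$ by $(e^t\eta_x,e^{-t}\eta_y)$. The new row sums $\beta'$ differ from $\beta$ only at $x$ and $y$, by the changes in $\eta_x$ and $\eta_y$.

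The same construction for $\check w$, with $\check\varphi=1+(e^t-1)\check h$, yields the same $\beta'$. Therefore
$$\sum_k\nu_k\varphi_k\check\varphi_k(T_tw)_{k\ell}=\nu_\ell\varphi_\ell\sum_k\check w_{\ell k}\check\varphi_k=\nu_\ell\varphi_\ell\check\varphi_\ell\beta'_\ell.$$
The new stationary vector is thus proportional to $\nu\varphi\check\varphi$, which proves (5).

In the coordinates $\log w_{k\ell}$, the group is generated by the vector field $\nabla h$. Let $G$ be the inverse of the restriction of $\mathrm{diag}(\beta)-w$ to $\mathcal K\setminus\{x,y\}$, extended by zero. Since $\partial h_j/\partial w_{k\ell}=G_{jk}\nabla h_{k\ell}$, the divergence of this field is
$$\sum_{k,\ell}w_{k\ell}(G_{\ell k}-G_{kk})\nabla h_{k\ell}.$$
The $G_{kk}$ terms vanish by harmonicity. The other terms vanish because the array $w_{k\ell}G_{\ell k}$ has equal row and column sums, namely $\beta_kG_{kk}-1$ at $k\neq x,y$ and zero at $x,y$. Hence $T_t$ preserves Lebesgue measure in these coordinates. The map $w\mapsto(T_{-S}w,S)$ therefore carries that measure to a product whose second factor is $dS$.

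In the same coordinates, $w$ has density proportional to $\prod w_{k\ell}^{\alpha_{k\ell}}\,e^{-\sum_k\beta_k}$. The product is invariant because $\alpha$ is symmetric, and $\sum_k\beta_k-2\gamma\cosh S$ is invariant as well. This gives the conditional law. Integration by parts in $S$ gives (6). □

**Lemma 3.** *Suppose $\rho\log K\to0$, and put $\epsilon=(\rho\log K)^{1/4}$. Any polynomial number of the following statements hold together on an overwhelming event.*

1. *For a pair with $R_{k\ell}\le\rho$, we have $|\log(\nu_k/\nu_\ell)|\le\epsilon$.*
2. *For a set $D$ of ordered pairs and $s\ge\max\{1/\rho,\sum_D\alpha_{k\ell}\}$, we have $|\sum_D(w_{k\ell}-\alpha_{k\ell})|\le\epsilon s$.*
3. *For a connected induced subgraph $I$ whose edges have effective resistance at most $\rho$ within $I$, the form $\frac12\sum_{k,\ell\in I}w_{k\ell}(\nabla f_{k\ell})^2$ lies between $(1\pm\epsilon)\mathcal E_0^I(f)$ for all $f$.*

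*Proof.* We show that each statement fails with probability at most $2Ke^{-\epsilon^2/(24\rho)}$. This suffices because $\epsilon^2/\rho\gg\log K$. The first two bounds are Chernoff bounds, based on Lemma 1 and on $\log\mathbb Ee^{t(w_{k\ell}-\alpha_{k\ell})}\le\alpha_{k\ell}t^2$ for $|t|\le\frac12$.

For the third, we use the normalization of [15]. Let $\mathsf L$ be the weighted Laplacian of $I$. For an edge $e=\{k,\ell\}$, let
$$v_e=(\mathsf L^{+})^{1/2}(\mathbf e_k-\mathbf e_\ell),\qquad X_e=\big(\tfrac12(w_{k\ell}+w_{\ell k})-\alpha_e\big)v_ev_e^\top.$$
Then $|v_e|^2\le\rho$ and $\sum_e\alpha_ev_ev_e^\top\preceq\mathrm{Id}$. Hence $\sum_e\log\mathbb Ee^{tX_e}\preceq t^2\rho\,\mathrm{Id}$ for $|t|\le1/\rho$. Now apply [16, Thm. 3.6],
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_eX_e\big)\ge\epsilon\Big)\le e^{-t\epsilon}\operatorname{tr}\exp\sum_e\log\mathbb Ee^{tX_e},$$
to $X_e$ and to $-X_e$, with $t=\epsilon/(2\rho)$. □

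### B. The Localization Transition on Line Networks

Let the agents be noiseless, so that $\bar\Phi=K\Phi_0$. Set $\alpha_{k\ell}=\alpha$ for $|k-\ell|\le r$ and $\alpha_{k\ell}=0$ otherwise. The uniformly random policy corresponds to $\alpha=1$. Define
$$N\triangleq\alpha\,r(r+1)(2r+1).$$

**Theorem 1.** *Assume $\alpha r/\log K\to\infty$, $r=o(K)$, and $K/N\to\lambda\in[0,\infty]$.*

*(a) If $\lambda=0$, then $\Phi(\pi)/\bar\Phi\to1$ in probability.*

*(b) If $0<\lambda<\infty$, then, for a standard Brownian motion $B$,*
$$\frac{\Phi(\pi)}{\bar\Phi}\Rightarrow\frac{\big(\int_0^1e^{\sqrt{12\lambda}B_s}ds\big)^2}{\int_0^1e^{2\sqrt{12\lambda}B_s}ds}.$$

*(c) If $\lambda=\infty$, then*
$$\mathbb E\,\frac{N\Phi_0}{\Phi(\pi)}\to1,\qquad\limsup\,\mathbb E\Big(\frac{\Phi(\pi)}{N\Phi_0}\Big)^{1/12}\le2.$$
*In particular, $\Phi(\pi)/(N\Phi_0)$ is bounded away from $0$ and $\infty$ in probability.*

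*Proof.* The plan is to show that, at a suitable distance $y-x$, the group $T_t$ essentially rescales $\nu$ on one side of the pair. Identity (6) then gives both the Brownian limit and the saturation level.

*Step 1: resistances.* Let $I$ be an interval of more than $r$ agents, and let $\mathcal E_0^I(f)=1$. Any $r+1$ consecutive agents form a clique, so $f$ differs by at most $\delta=\sqrt{2/(\alpha r)}$ between neighbors in $I$.

Take $k,\ell\in I$ with $\ell-k>r$. For each $j\le r$, the residue classes modulo $j$ give $j$ paths in $[k,\ell]$. Each has at most $(\ell-k)/j$ edges and joins a neighbor of $k$ to a neighbor of $\ell$. All these paths are edge-disjoint, so
$$1\ge\alpha\sum_{j\le r}\frac{j^2}{\ell-k}\big(|f_\ell-f_k|-2\delta\big)_+^2.$$
Consequently, for all $f$ and all $k,\ell\in I$,
$$|f_\ell-f_k|\le\big(2\delta+\sqrt{6|\ell-k|/N}\big)\sqrt{\mathcal E_0^I(f)}.\tag{7}$$

If $\lambda=0$, then $\max R_{k\ell}\to0$. Theorem 2(a) below, whose proof uses only Lemma 1, gives $K\sum_k(\pi_k-\bar\pi_k)^2\to0$ in probability. Since $K\sum_k\bar\pi_k^2\to1$, part (a) follows.

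From now on, let $\lambda>0$. Choose an integer $n$ and a number $\rho$ with
$$\frac1{\alpha r}\ll R\triangleq\frac{6n}N\ll\rho\ll\frac1{\log K}.$$
Then $r^2\ll n\ll\rho N\ll K$. Let $\mathcal G$ be the event of Lemma 3 for all admissible pairs, all intervals of more than $r$ agents, and all sets $D=\{k\}\times I$ or $I\times\{k\}$ with $I$ an interval and $s=\alpha(2r+1)$.

On $\mathcal G$, by (7), $\nu$ is constant up to a factor $1+o(1)$ on intervals of length $\rho N/24$. Hence $n\max_k\nu_k=o(1)$. Moreover, $\beta_k\le(1+o(1))s$ for all $k$, with asymptotic equality except for the $r$ agents at each end. Those agents carry a fraction $O(r/n)$ of both $\sum\nu_k$ and $\sum\nu_k^2$. Therefore, on $\mathcal G$,
$$\Phi_0/\Phi(\pi)=(1+o(1))Q,\qquad Q\triangleq\sum_k\nu_k^2.\tag{8}$$

*Step 2: pairs at distance $n$.* We claim that on $\mathcal G$, for every pair $x$, $y=x+n$,
$$\gamma R=1+o(1),\qquad H_k=\begin{cases}o(1),&k\le x,\\2+o(1),&k\ge y.\end{cases}\tag{9}$$
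Let $I=[x-r,y+r]\cap\mathcal K$. Lemma 3 and (7) give
$$c\ge(1-o(1))\nu_x\mathcal E_0^I(h)\ge(1-o(1))\nu_x/R.\tag{10}$$

For the reverse bound, use (4) with the ramp $g=\frac1n\sum_{j=x}^{y-1}1_{(j,K]}$. Its gradient is supported in $I$. Edges of length $j$ contribute at most $\alpha j^2/n$ to $\mathcal E_0(g)$, so $\mathcal E(g)\le(1+o(1))\nu_x/R$.

For a cut $j$, let $I_j=(j-r,j+r]\cap\mathcal K$. Let $d_k$ be the net rightward flow of $z$ along the edges at $k$ that cross this cut. Stationarity gives $\sum_{k\in I_j}d_k=0$, and on $\mathcal G$ we have $d_k=o(\nu_x\alpha r)$. For any constant $u$,
$$Z(\hat h\nabla1_{(j,K]})=\tfrac12\sum_{k\in I_j}d_k(h_k-u).$$
On a clique of $r+1$ agents, the energy is $\alpha(r+1)$ times the sum of squared deviations from the mean. The interval $I_j$ is the union of three such cliques, with consecutive ones sharing at least half their agents. Thus
$$\min_u\sum_{k\in I_j}(h_k-u)^2\le C\mathcal E_0^{I_j}(h)/(\alpha r).$$
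Each edge lies in at most $2r$ of the intervals $I_j$. Two applications of Cauchy–Schwarz, followed by (10), give
$$|Z(\hat h\nabla g)|\le o(\nu_xr\sqrt\alpha)\sqrt{2r\,\mathcal E_0^I(h)/n}=o\big(\sqrt{c\nu_x/R}\big).$$
Now (4) and (10) yield $c=(1+o(1))\nu_x/R$, which is the first part of (9).

It follows that $\mathcal E_0^I(h)=O(1/R)$, so $h=O(\delta/\sqrt R)=o(1)$ on $[x,x+r]$. A chain started to the left of $x$ enters this interval before reaching $y$. Hence $h=o(1)$ on $[1,x]$. The same argument applies to $1-h$ on $[y,K]$, and to $\check h$. This proves (9).

*Step 3: the Brownian limit.* If $\lambda<\infty$, put $\tau=\lambda$ and $K'=K$. Otherwise, fix $\tau>0$ and put $K'=\lfloor\tau N\rfloor$. Let $x_j=1+jn$ for $0\le j\le J=\lfloor(K'-1)/n\rfloor$, and let $V_j=\log(\nu_{x_j}/\nu_1)$. Note that $JR\to6\tau$.

Let $U$ be a linear combination of a fixed number of the $V_j$, with fixed coefficients. Write $U=\sum_{j<J}2\vartheta_jS_j$, where $S_j$ belongs to the pair $(x_j,x_{j+1})$. Along the group of this pair, $\dot U$ is bounded by (5), and it equals $2\vartheta_j+o(1)$ on $\mathcal G$ by (9). Lemma 1 gives $\mathbb E|\sinh S_j-S_j|=O(R^{3/2})$.

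Put $\chi(t)=\mathbb Ee^{\mathrm itU}$. Applying (6) to $F=e^{\mathrm itU}$ gives, locally uniformly in $t$,
$$\mathbb E[2S_je^{\mathrm itU}]=2\mathrm itR\vartheta_j\chi(t)+o(R).$$
Multiplying by $\mathrm i\vartheta_j$ and summing, we obtain
$$\chi'(t)=-2tR\sum_j\vartheta_j^2\,\chi(t)+o(1),$$
and so $\chi(t)=\exp(-t^2R\sum_j\vartheta_j^2)+o(1)$. The finite-dimensional laws of $s\mapsto V_{\lfloor Js\rfloor}$ therefore converge to those of $\sqrt{12\tau}B$.

Lemma 1 and (7), applied to a bounded number of subintervals, give $\mathbb E(V_i-V_j)^4\le C_\tau(|i-j|R)^2$. By Kolmogorov's criterion, the linearly interpolated process converges in law in $C[0,1]$. On $\mathcal G$, $\log\nu$ varies by $o(1)$ between grid points. Together with (8), this proves (b).

For the rest of the proof, let $\lambda=\infty$. We have
$$N\nu_1\le\Big(\frac1N\sum_{k\le K'}\frac{\nu_k}{\nu_1}\Big)^{-1}\Rightarrow\Big(\int_0^\tau e^{\sqrt{12}B_s}ds\Big)^{-1}.$$
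The integral diverges almost surely as $\tau\to\infty$, so $N\nu_1\to0$ in probability. Also, $\nu_1\le n_1^{-2}\sum_{k\le n_1}\nu_1/\nu_k$ with $n_1=\lceil N/100\rceil$. By Lemma 1 and (7), $N\nu_1$ is thus bounded in $L^2$. Using reflection symmetry, we conclude that
$$N\,\mathbb E(\nu_1+\nu_K)\to0.\tag{11}$$

*Step 4: saturation.* Let $q_x=\sum_{k\le x}\nu_k$ and $\kappa\in\{0,\frac1{12}\}$. For each $x\le K-n$, we apply (6) to the pair $(x,x+n)$ and
$$F_x=\sqrt{\nu_x\nu_{x+n}}\,\big(q_x-\tfrac12\big)Q^{-\kappa},$$
and sum over $x$. Since $1/K\le Q\le1$, all integrands are polynomially bounded, so $\mathcal G^c$ contributes negligibly.

The left integrand is $Q^{-\kappa}\sum_x(\nu_{x+n}-\nu_x)(q_x-\frac12)$. Summation by parts turns the sum into
$$-\sum_{n<x\le K-n}\nu_x(q_x-q_{x-n})+\sum_{x\le n}\nu_x(\tfrac12-q_x)+\sum_{x>K-n}\nu_x(q_{x-n}-\tfrac12).$$
On $\mathcal G$, this equals
$$-(1+o(1))\,nQ+(\tfrac12+o(1))\,n(\nu_1+\nu_K).\tag{12}$$

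For the right integrand, (5) and (9) give, on $\mathcal G$,
$$\frac d{dt}\log\sqrt{\nu_x\nu_{x+n}}=2q_x-1+o(1),\qquad\dot q_x=-2q_x(1-q_x)+o(1),\qquad|\dot Q|\le4Q.$$
Sums weighted by $\nu_x$ are Riemann sums in $q_x$ with vanishing mesh. Since
$$\int_0^1\big[2(q-\tfrac12)^2-2q(1-q)\big]dq=-\tfrac16,\qquad\int_0^14|q-\tfrac12|\,dq=1,$$
the right integrand equals $RQ^{-\kappa}(-\frac16+\kappa\omega+o(1))$ for some random $\omega\in[-1,1]$.

Equating expectations, using (12), and dividing by $-R/6=-n/N$, we obtain
$$(1+o(1))\,\mathbb E[NQ^{1-\kappa}]=\mathbb E\Big[Q^{-\kappa}\Big(1-6\kappa\omega+o(1)+\big(\tfrac12+o(1)\big)N(\nu_1+\nu_K)\Big)\Big].$$
For $\kappa=0$, (11) gives $\mathbb E[NQ]\to1$. For $\kappa=\frac1{12}$, we drop the nonnegative boundary term and use Jensen's inequality:
$$\mathbb E(NQ)^{-1/12}\le(2+o(1))\,\mathbb E(NQ)^{11/12}\le2+o(1).$$
Part (c) follows from (8), since $1\le\Phi(\pi)/\Phi_0\le K$ also holds off $\mathcal G$. □

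### C. The Exact Loss on Networks of Small Resistance

We return to a general graph and define
$$\Delta=\sum_k\frac{(\pi_k-\bar\pi_k)^2}{\bar\pi_k},\qquad\rho=\max_{x,y}R_{xy},\qquad\bar R=\sum_{x,y}\bar\pi_x\bar\pi_yR_{xy}.$$
If the mean policy is optimal, that is, $\bar\pi=\pi^\star$, then $\Delta=\bar\Phi/\Phi(\pi)-1$ by (2). Let $\lambda_2,\dots,\lambda_K$ be the eigenvalues of $\mathbb EA$ other than $1$.

**Theorem 2.** *(a) If $\rho\le1/8$, then $\mathbb E\Delta\le C\bar R$.*

*(b) If $\rho\log K\to0$, then*
$$\mathbb E\Delta\sim\bar R-\frac{K-1}{\alpha_{\rm tot}}=\frac1{\alpha_{\rm tot}}\sum_{j=2}^K\frac{1+\lambda_j}{1-\lambda_j}.\tag{13}$$

*Proof. Step 1: reduction to pairs.* Let $\zeta_k=\pi_k/\bar\pi_k$, so that $\Delta=\frac12\sum_{x\ne y}\bar\pi_x\bar\pi_y(\zeta_y-\zeta_x)^2$. Write $2S=Y_{xy}+W$, where
$$Y_{xy}=\log(\zeta_y/\zeta_x),\qquad W=\log(\beta_x/\alpha_x)-\log(\beta_y/\alpha_y).$$
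These two variables are independent. The log-moments of the Gamma law give $|\mathbb EW|\le R_{xy}$ and $\operatorname{Var}W=\alpha_x^{-1}+\alpha_y^{-1}+O(R_{xy}^2)$. By Lemma 1 and Jensen's inequality,
$$\mathbb Ee^{tY_{xy}}\le e^{(6t^2+|t|)R_{xy}}\quad\text{for }|t|\le1/(2R_{xy}).$$
In particular, $\|Y_{xy}\|_4^2\le CR_{xy}$. Since $1/\zeta_x=\sum_y\bar\pi_ye^{Y_{xy}}$, convexity bounds both $\mathbb E\zeta_x^4$ and $\mathbb E\zeta_x^{-2}$ by $e^{C\rho}$. Hence $\|\zeta_x^2-1\|_2\le C\sqrt\rho$.

By the mean value theorem, $\zeta_y-\zeta_x$ is $Y_{xy}$ times a number between $\zeta_x$ and $\zeta_y$. Cauchy–Schwarz then gives
$$\mathbb E(\zeta_y-\zeta_x)^2=4\mathbb ES^2-\alpha_x^{-1}-\alpha_y^{-1}+O(R_{xy}\sqrt\rho).\tag{14}$$
With Lemma 1, this proves (a).

*Step 2: fluctuations of the stationary flow.* Fix $x$ and rescale $\nu$ so that $\nu_x=1$. This affects neither $S$ nor $\gamma$. For antisymmetric arrays supported on the edges, put
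$$\|\phi\|^2=\sum_{k,\ell}\alpha_{k\ell}\phi_{k\ell}^2,\qquad\Sigma=\sup_{\|\phi\|=1}\mathbb EZ(\phi)^2.$$
By Lemma 1, $\Sigma<\infty$. We will bound $\Sigma$ in terms of itself.

Let $(f_j)$ be an $\mathcal E_0$-orthonormal basis of the vectors vanishing at $x$, and put $M(\phi)^2=\sum_jZ(\hat f_j\phi)^2$. Then $|Z(\hat f\phi)|\le M(\phi)\sqrt{\mathcal E_0(f)}$ whenever $f$ vanishes at $x$. Since $\sum_jf_j(k)^2=R_{xk}\le\rho$,
$$\mathbb EM(\phi)^2\le\Sigma\rho\|\phi\|^2.\tag{15}$$
The resistance diameter plays a related role in Eulerian sparsification [17].

Let $\|\phi\|=1$. Let $\psi$ solve $\psi_x=0$ and $\sum_\ell w_{k\ell}(\phi+\nabla\psi)_{k\ell}=0$ for $k\ne x$. Stationarity gives $Z(\phi)=Z(\phi+\nabla\psi)$. When we differentiate this with $\psi$ frozen, the terms containing derivatives of $\nu$ vanish, so
$$\partial Z(\phi)/\partial w_{k\ell}=\nu_k(\phi+\nabla\psi)_{k\ell}.$$
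Multiplying the equation for $\psi$ by $\nu_k\psi_k$ and summing gives $\mathcal E(\psi)=Z(\hat\psi\phi)-\frac12\sum z\phi\nabla\psi$. If $\upsilon$ is the largest number with $\mathcal E\ge\upsilon\mathcal E_0$, it follows that
$$\sum z(\phi+\nabla\psi)^2=\sum z\phi^2+4Z(\hat\psi\phi)-2\mathcal E(\psi)\le\sum z\phi^2+\frac{2M(\phi)^2}\upsilon.$$

Time reversal changes the sign of $Z(\phi)$, so $\mathbb EZ(\phi)=0$ by (3). The Poincaré inequality for independent Gamma variables [18] states that $\operatorname{Var}F\le\sum_{k,\ell}\mathbb E[w_{k\ell}(\partial F/\partial w_{k\ell})^2]$. Thus
$$\mathbb EZ(\phi)^2\le\mathbb E\Big[\max_k\nu_k\Big(\sum z\phi^2+2M(\phi)^2/\upsilon\Big)\Big].$$
By Lemma 3, $\max_k\nu_k\le2$ and $\upsilon\ge\frac12$ on an overwhelming event. By (15), this event contributes at most $4+8\rho\Sigma$.

Its complement contributes $o(1)$ by Hölder's inequality. Indeed, Lemma 1 and Assumption 1 bound every fixed moment of $\max_k\nu_k^{\pm1}$, $\sum z\phi^2$, and $M(\phi)$ by a power of $K$. The same holds for the $3/2$ moment of
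$$\upsilon^{-1}\le\max_k\nu_k^{-1}\cdot\max_{\{k,\ell\}}\frac{2\alpha_{k\ell}}{w_{k\ell}+w_{\ell k}},$$
where the second maximum is over edges with $k\neq\ell$, because each denominator is Gamma with shape at least $2$. Hence $\Sigma\le5+8\rho\Sigma$, and $\Sigma\le6$ for large $K$.

*Step 3: conclusion.* Take $g$ with $g_x=0$, $g_y=1$, and $\mathcal E_0(g)=1/R_{xy}$. On an overwhelming event, $\mathcal E=(1+o(1))\mathcal E_0$, so $c\ge(1-o(1))/R_{xy}$. On the same event, (4) gives
$$\sqrt c\le(1+o(1))\big(M(\nabla g)+R_{xy}^{-1/2}\big).$$
By (15), $\mathbb EM(\nabla g)^2\le12\rho/R_{xy}$. Thus $\gamma R_{xy}\to1$ in probability along any sequence of pairs, and in particular $\gamma\to\infty$.

By the conditional law in Lemma 2, $\sqrt{2\gamma}\,S$ is asymptotically standard normal. Lemma 1 makes $S^2/R_{xy}$ uniformly integrable, so $4\mathbb ES^2=(2+o(1))R_{xy}$. Summing (14) yields
$$\mathbb E\Delta=\bar R-(K-1)/\alpha_{\rm tot}+o(\bar R).$$
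The commute-time and eigentime identities [19] give $\bar R=2\alpha_{\rm tot}^{-1}\sum_{j\ge2}(1-\lambda_j)^{-1}$, which is the equality in (13). Finally, $\sum_{j\geq2}(1-\lambda_j)\le K$ implies $\bar R\ge2(K-1)^2/(K\alpha_{\rm tot})$. The main term is therefore at least $\bar R/4$ for $K\ge3$, and it absorbs the error. □

**Remark 1.** *Theorem 2(b) extends beyond Gaussian models. Suppose $\bar\pi$ is uniform and the agents are identical, with two distinguishable hypotheses. Let their common logarithmic moment generating function $\Lambda$ be finite everywhere, with minimizer $t_0$. By Lemma 3, $\max_k|\zeta_k-1|=o(1)$ on an overwhelming event. Expanding the first expression in (1) around $t_0$ and using $\min_t\sum_k(t\zeta_k-t_0)^2=t_0^2K\Delta/(1+\Delta)$ gives*
$$\mathbb E\Big[1-\frac{\Phi(\pi)}{\bar\Phi}\Big]\sim\frac{t_0^2\Lambda''(t_0)}{2|\Lambda(t_0)|}\,\mathbb E\Delta,\qquad\bar\Phi=K|\Lambda(t_0)|.$$

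## IV. Illustrative Examples

We evaluate the theorems for noiseless Gaussian agents. No simulations are reported.

*Complete graph.* With all parameters equal to $1$, we have $R_{xy}=2/K$, and (13) gives $\mathbb E\Delta\sim1/K$. Optimization gains about one agent's worth of exponent.

*Two communities.* Join two cliques of size $K/2$ by $s$ disjoint links, where $\log K\ll s\ll K$. Use unit parameters, except that $\alpha_{kk}=2$ at agents without a cross link, so that $\bar\pi$ is uniform. Resistances are $1/s+O(1/K)$ between the cliques and $O(1/K)$ within them. Hence $\mathbb E\Delta\sim1/(2s)$, so the bottleneck sets the loss.

*Line.* For $\alpha=1$ and $r\sim K^{2/5}$, almost every policy is asymptotically optimal. For $r\sim K^{1/4}$, a typical policy has exponent of order $K^{3/4}\Phi_0$, and optimization gains a factor of order $K^{1/4}$. Degrees diverge in both cases, so averaging over many neighbors does not by itself make random weights harmless.

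## V. Conclusions

We compared a typical combination policy with an optimal one. On networks of small effective resistance, the relative loss vanishes at the exact rate (13). On line networks, the cooperation gain saturates at the level $\alpha r(r+1)(2r+1)$, so uniformly random policies undergo a transition at range $K^{1/3}$. The proofs rely on Dirichlet weights with symmetric parameters. They do not cover other weight distributions, lines with $\alpha r=O(\log K)$, or the nearest-neighbor planar grid with fixed $\alpha$.
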